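\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wh}{\widehat}

\title{Outlier-Robust Sparse Mean Estimation\\ with Sublinearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a $k$-sparse Gaussian mean in $\R^d$ when an adversary has replaced an $\eps$-fraction of the samples. Known polynomial-time estimators with error $O(\eps\sqrt{\log(1/\eps)})$ read about $k^2d\log(d)/\eps^2$ numbers, and there is strong evidence that efficient estimators need $k^2$ samples. We show that this barrier does not apply to the amount of data read. When $d$ exceeds a fixed polynomial in $k/\eps$, we obtain the same error in polynomial time while reading $O(k^{3/2+\eta}d\log(d)/\eps^2)$ entries of a data matrix with $\mathrm{poly}(k,\log d,1/\eps)$ rows, for any fixed $\eta>0$. If the sample size is within a factor $k^\eta$ of the usual one, we read $\widetilde O(k^{13/7})\,d\log(d)/\eps^2$ entries. The algorithm uses a random subset of the coordinates to build tests that recognize the other relevant coordinates from few rows.
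\end{abstract}

\section{Introduction}

\subsection{Background}

Sparsity allows a mean in $\R^d$ to be estimated from far fewer than $d$ samples. Each sample still consists of $d$ numbers, however. When these must be measured or retrieved one at a time, the cost of an estimator is the number of entries it reads. We study this cost in the strong contamination model.

\begin{definition}
A matrix $X\in\R^{N\times d}$ is an \emph{$\eps$-corrupted sample} from a distribution if it arises as follows. First, $N$ rows are drawn independently. An adversary then examines them and overwrites at most $\eps N$ rows. A \emph{query} reveals one entry $X_{ij}$. Queries may be adaptive, and $X$ is fixed before the algorithm tosses its coins.
\end{definition}

Our distribution is $\cN(\mu,I_d)$, where $\mu$ has at most $k$ nonzero coordinates. Diakonikolas, Karmalkar, Kane, Price and Stewart~\cite{DKKPS19} showed that a spectral filter estimates $\mu$ within $O(\eps\sqrt{\log(1/\eps)})$ from $\widetilde O(k^2\log(d)/\eps^2)$ corrupted samples. This matched the earlier convex programming method of~\cite{BDLS17}. These algorithms and their successors read all their samples in full, so the number of queries grows as $k^2d$.

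Statistical query lower bounds~\cite{DKS17} and average-case reductions~\cite{BB20} indicate that efficient algorithms need about $k^2$ samples. An efficient algorithm that reads whole rows therefore appears to need about $k^2d$ queries. Without outliers, the right order is $kd$: for $k<d/2$, mean squared error $\delta^2$ requires $\Omega(kd/\delta^2)$ adaptive queries~\cite{ACD13}, and thresholding matches this up to a logarithm. We ask whether robustness and efficiency together force the extra factor of $k$.

\subsection{Our Results and Techniques}

We show that they do not. Below, hidden constants may depend on $\eta$, and $\widetilde O$ hides powers of $\log(2k)$.

\begin{theorem}[Robust Sparse Mean Estimation with Few Queries]\label{thm:main}
For every $0<\eta\le 1/100$ there are constants $C,\eps_0>0$ with the following property. Let $0<\eps<\eps_0$ and $d\ge2$, let $\mu\in\R^d$ be $k$-sparse, and let $X$ be an $\eps$-corrupted sample of size $N$ from $\cN(\mu,I)$. In each case below, a randomized polynomial-time algorithm, given $k$ and $\eps$, outputs $\wh\mu$ such that $\|\wh\mu-\mu\|_2=O(\eps\sqrt{\log(1/\eps)})$ with probability at least $2/3$.
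\begin{enumerate}
\item[(a)] If $N=\lceil Ck^2(\log d+k^{\eta})/\eps^2\rceil$, it makes $\widetilde O(k^{13/7})\, d\log(d)/\eps^2+N^{O(1)}$ queries.
\item[(b)] If $N=\lceil Ck^2(\log d+k^{2})/\eps^2\rceil$, it makes $O(k^{3/2+\eta})\, d\log(d)/\eps^2+N^{O(1)}$ queries.
\end{enumerate}
\end{theorem}

The additive term is negligible when $k/\eps\le d^{c}$ for a small constant $c=c(\eta)>0$, and this is the range in which the theorem improves on earlier work. For $k\le(\log d)^{1/\eta}$, part (a) has the adversary, sample size and error of~\cite{DKKPS19}, yet reads only an $\widetilde O(k^{-1/7})$ fraction of its input. For larger $k$, its sample size is larger by a factor of at most $k^\eta$. Part (b) needs more rows to be available, but reads fewer entries in total. It closes essentially half of the gap between the exponents $2$ and $1$.

To our knowledge, these are the first efficient estimators with error independent of $k$, for arbitrary $k$-sparse means, whose query complexity has an exponent of $k$ below $2$. We do not reach the exponent $1$, and we claim no improvement in running time. The constants are large.

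Our main technical result is a way to build polynomially many cheap tests that detect a constant fraction of every small dense subgraph of the correlation graph. It applies even if the adversary surrounds that subgraph with polynomially many decoys.

\subsection{Related Work}

Filtering originates in~\cite{DKKLMS16}. After~\cite{DKKPS19}, robust sparse mean estimation was extended to first-order methods~\cite{CDGGKS22}, heavy tails~\cite{DKLP22} and unknown covariance~\cite{DKKPP22}. Error $O(\eps)$ under Huber contamination was obtained in~\cite{DKKPP24}. The $k^2$ barrier is avoided in~\cite{MCHFH23} by assuming a lower bound on the nonzero entries of $\mu$.

The closest works are those of Pensia~\cite{Pen24} and of Iakovidis and Pensia~\cite{IP26}. They obtain running times subquadratic in $d$, while reading polynomially more than $k^2$ complete samples. We borrow from~\cite{Pen24} the idea that sampling the correlation graph either shows it to be sparse or supplies a filter.

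Adaptive sensing without outliers has been studied for sparse means~\cite{HCN11,ACD13} and for correlated coordinates~\cite{CLS14}. Subsampling vertices is also the starting point of sublinear algorithms for planted clique~\cite{MAC20}. Our combinatorial arguments use dependent random choice (see~\cite{FS11}) and adapt the caterpillar method of Bhaskara et al.~\cite{BCCFV10} for densest $k$-subgraph.

\subsection{Paper Organization}

Section~\ref{sec:alg} explains the algorithm informally. Section~\ref{sec:prelim} fixes notation and parameters, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. The concentration bounds for the clean data are in Appendix~\ref{app}.

\section{Algorithm}\label{sec:alg}

\paragraph{Screening.}
Let $\delta$ be the target error. It suffices to find a set $H$ of about $d/k^4$ columns outside which $\mu$ has norm $O(\delta)$. We can then read these columns in full and apply a known estimator. Columns with a noticeable empirical mean are cheap to find. To hide a significant part of $\mu$ from the empirical means, the adversary must correlate the hidden columns with one another. They then contain a dense subgraph of the graph of correlated pairs.

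\paragraph{Recognizing a column from few rows.}
A correlation of size $\delta/k$ takes $k^2/\delta^2$ rows to detect. Suppose, however, that we already know a $p$-fraction of $k$ mutually correlated columns. Summing the squared correlations of a new column with these $pk$ columns saves a factor $\sqrt{pk}$. With $k^{3/2}d/\delta^2$ queries we can therefore examine a $\sqrt p$-fraction of all columns. Starting from $p=k^{-1/2}$, a constant number of such stages brings $p$ above $k^{-\eta}$.

\paragraph{Decoys.}
The adversary may correlate many other columns as well, and we cannot expect to isolate a dense subgraph among them. Instead, we build tests from the neighborhoods of a constant number of seed columns. If a test fails to detect a seed, then that seed has few neighbors in the test, so its neighborhood gives a smaller test. On the other hand, seeds from a dense subgraph keep a large part of that subgraph inside the test. Hence some test must succeed. Part (a) intersects neighborhoods and uses higher powers of the correlations. Part (b) alternates between intersecting and expanding, along a caterpillar.

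\paragraph{Filtering.}
Two filters are run before the search. The first deletes rows until a random column has almost $D$-wise independent signs, for a large constant $D$. After this, every test has few false positives. The second reweights rows until only $k^{O(1)}$ columns can serve as seeds, which bounds the number of tests. The weights are then frozen, so later random choices of columns are independent of the correlation graph.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
Logarithms are natural, $x_+=\max(x,0)$, and $o(1)$ refers to $k\to\infty$. A \emph{$p$-sample} contains each element of $[d]$ independently with probability $p$. For a graph $\Gamma$, we write $\Gamma(j)$ for the neighborhood of $j$ and $\Gamma[U]$ for an induced subgraph. The \emph{$r$-core} is the largest induced subgraph of minimum degree at least $r$. A graph on $U$ with empty $r$-core has at most $r|U|$ edges.

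Let $S$ be the support of $\mu$. Let $\sigma_{ij}\in\{\pm1\}$ be the sign of $X_{ij}$, and let $\sigma^*_{ij}$ be that sign before corruption. The $\sigma^*_{ij}$ are independent. Their means $\nu_j=2\pr[\cN(0,1)\le\mu_j]-1$ vanish off $S$. We add a constant column $\sigma_{i0}=1$. For row weights $w\in[0,1]^N$, put
\[
\bar w_i=\frac{w_i}{\sum_{i'}w_{i'}},\qquad \Sigma_{jl}=\sum_i\bar w_i\sigma_{ij}\sigma_{il}\quad(0\le j,l\le d).
\]

\paragraph{The final estimator.}
Call a set of points \emph{stable} for $\mu$ if the uniform distribution on any subset containing at least a $1-10\eps$ fraction of them has two properties. Any $k$ entries of $\E[x-\mu]$ have Euclidean norm $O(\eps\sqrt{\log(1/\eps)})$, and any $k^2$ entries of $\E[(x-\mu)(x-\mu)^T]-I$ have Euclidean norm $O(\eps\log(1/\eps))$.

\begin{fact}[{\cite{CDGGKS22}; see also \cite[Lemma 2.4]{Pen24}}]\label{fact}
For small $\eps$ and a large constant $C$, a set of $N\ge Ck^2\log(d)/\eps^2$ samples from $\cN(\mu,I)$ is stable with probability at least $0.99$. Given any $\eps$-corruption of a set that is stable for a $k$-sparse $\mu$, a polynomial-time algorithm estimates $\mu$ within $O(\eps\sqrt{\log(1/\eps)})$ with probability at least $0.9$.
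\end{fact}

Stability is inherited by the restriction to any set $H$ of coordinates. The fact therefore lets us estimate $\mu_H$ even when $H$ depends on the data.

\paragraph{Parameters.}
Let $D$ be an integer depending only on $\eta$, to be fixed in Section~\ref{sec:tests}. We may assume that $k$ exceeds a large constant and that $d\ge N^{2D+2}$. Otherwise, reading all of $X$ is within the query bound, and Fact~\ref{fact} applies. Let $\alpha=13/7$ in case (a) and $\alpha=3/2$ in case (b). Define
\[
g=k^{\eta/20},\qquad \be=(D+1)\eps,\qquad \delta=\be\sqrt{\log(1/\be)},\qquad a_0=\delta/k,\qquad a_1=\delta k^{-\alpha/2}.
\]
A \emph{level} is a number $a\in\{2a_0,4a_0,8a_0,\dots\}$ with $a\le 2a_1$, and we set $r_a=\delta/(ag^2)\le k$. The algorithm has $z$ stages, with the following sampling rates $p_i$ and precisions $n_i$:
\[
\begin{array}{llll}
\text{(a)} & z=1, & p_1=k^{-1/7}, & n_1=k^{13/7}/\delta^2;\\[2pt]
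\text{(b)} & z=\lceil\log_2(2/\eta)\rceil, & p_i=k^{-2^{-i}}, & n_i=g^9k^{3/2}/(\delta^2\sqrt{p_i}).
\end{array}
\]
In both cases $2k/\delta^2\le n_i\le N/k^{1/7}$, and $p_ir_a\ge g$ at every level.

\paragraph{Two probabilistic tools.}
Let $Y$ be a sum of independent $[0,1]$-valued variables. By the Chernoff bound, except with probability $e^{-g/8}$,
\begin{equation}\label{eq:chernoff}
\E Y<g\ \text{ or }\ Y\ge\E Y/2,\qquad\text{and hence}\qquad \E Y\le 2Y+g.
\end{equation}
We use dependent random choice in the following form.

\begin{lemma}\label{lem:drc}
Consider a graph on a set $K$ of at most $k$ vertices, with minimum degree at least $r$. Draw $b$ with probability proportional to degree, and let $y=(y_1,\dots,y_h)$ be independent uniform neighbors of $b$. With probability at least $1-1/g$, every atom of the conditional law of $b$ given $y$ is at most $gk^{h-1}/r^h$.
\end{lemma}
\begin{proof}
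Each value of $(b,y)$ has probability at most $1/(|K|r\cdot r^{h-1})$. The values of $y$ with probability below $1/(g|K|^h)$ have total probability at most $1/g$. For every other value, divide the first bound by $1/(g|K|^h)$.
\end{proof}

\section{Robust Sparse Mean Estimation}\label{sec:proof}

Algorithm~\ref{alg} gives the estimator. Its three subroutines are defined in Sections~\ref{sec:filter}--\ref{sec:rounds}. It aborts if it would exceed its query bound or its polynomial time bound.

\begin{algorithm}[ht]
\caption{Robust Sparse Mean Estimation via Screening}\label{alg}
\begin{algorithmic}[1]
\State Filter the rows, obtaining weights $w$, graphs $\Gamma_a$ and sets $V_0,V_1,H_0$ (Section~\ref{sec:filter}).
\State Set $P_0=[d]$.
\For{$i=1,\dots,z$}
\State For each $c\in\{0,1\}$ and level $a$, run $\Theta(\log k)$ rounds with $(P_{i-1},p_i,n_i)$ (Section~\ref{sec:rounds}).
\State Let $\cF_i$ consist of all the tests they output, together with the test $(\{0\},2)$.
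\State Build a screen $P_i$ for $\cF_i$ at precision $n_i$ (Section~\ref{sec:tests}).
\EndFor
\State Evaluate $P_z$ on every column. Read the columns of $H=P_z\cup H_0$ in full.
\State \textbf{return} the estimate of Fact~\ref{fact} on $H$, extended by zeros.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}

We first list what the analysis needs from the clean data. Put $m=2000k^2$ and $T=a_0/(20\be)$.

\begin{definition}\label{def:good}
The clean sample is \emph{good} if the following hold.
\begin{enumerate}
\item[(i)] For every nonempty set $I$ of at most $D$ rows, $\big|\frac1d\sum_{j\in[d]}\prod_{i\in I}\sigma^*_{ij}\big|\le N^{-D}$.
\item[(ii)] For all distinct $l_1,\dots,l_m\in[d]\setminus S$, all $j_1,\dots,j_m\in[d]\setminus\{l_1,\dots,l_m\}$ and all signs $\varsigma_e$, the scores $f^*_i=\frac1m\sum_e\varsigma_e\sigma^*_{ij_e}\sigma^*_{il_e}$ satisfy
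\[
\Big|\sum_if_i^*\Big|\le a_0N/20\qquad\text{and}\qquad\sum_i(|f_i^*|-T)_+\le a_0N/20 .
\]
\item[(iii)] For all unit vectors $u$ supported on $S$ and all $w\in[0,1]^N$ with $\sum_iw_i\ge(1-2\be)N$, the numbers $y_i=\langle u,\sigma_i^*-\nu\rangle$ satisfy
\[
\Big|\sum_i\bar w_iy_i\Big|=O(\delta)\qquad\text{and}\qquad\sum_i\bar w_iy_i^2\ge1-\sum_ju_j^2\nu_j^2-O(\delta^2/\be).
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
The clean sample is good with probability at least $0.98$.
\end{lemma}

The main guarantee is the following.

\begin{proposition}\label{prop:main}
Suppose the clean sample is good. With probability $1-o(1)$, Algorithm~\ref{alg} finds, within the time and query bounds of Theorem~\ref{thm:main}, a set $H$ with $|H|\le d/k^4+k^7$ and $\|\mu_{[d]\setminus H}\|_2=O(\delta)$.
\end{proposition}

Reading $H$ in full costs $O(d\log(d)/\eps^2)+N^{O(1)}$ queries. Since $\delta=O(\eps\sqrt{\log(1/\eps)})$, Theorem~\ref{thm:main} follows from Lemma~\ref{lem:good}, Proposition~\ref{prop:main} and Fact~\ref{fact}. It remains to prove the proposition, and from now on we assume that the clean sample is good.

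\subsection{Filtering the Rows}\label{sec:filter}

The subroutine has three steps.

\emph{Step 1.} Read $N^{2D+1}$ independent uniform columns in full. Use them to estimate $\frac1d\sum_j\prod_{i\in I}\sigma_{ij}$ for every nonempty set $I$ of at most $D$ rows. Choose a maximal disjoint family of sets whose estimates exceed $2N^{-D}$ in absolute value. Give their rows weight $0$, and all other rows weight $1$.

\emph{Step 2.} Let $p_*=1/(k^2\log k)$, and repeat the following. Draw $n_*=\Theta(\log(d)/a_0^2)$ rows independently from $\bar w$. Let $\wh\Sigma$ be the second moment matrix of their signs; we do not read these rows in full. Let $\Gamma_a$ be the graph on $[d]$ that joins $j\ne l$ when $|\wh\Sigma_{jl}|\ge a$, and put $\Gamma=\Gamma_{2a_0}$. Draw independent $p_*$-samples $R,R'$, read them on the $n_*$ rows, and define
\[
V_1=\{j\notin R:\Gamma(j)\cap R\ne\emptyset\},\qquad V_0=[d]\setminus(R\cup V_1).
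\]
If $|V_1\cap R'|<m$, leave the loop and keep $w,\wh\Sigma,V_0,V_1$. Otherwise, pick distinct $l_1,\dots,l_m\in V_1\cap R'$ with neighbors $j_1,\dots,j_m\in R$. Read these columns in full, and update
\[
f_i=\frac1m\sum_e\mathrm{sgn}(\wh\Sigma_{j_el_e})\,\sigma_{ij_e}\sigma_{il_e},\qquad w_i\leftarrow w_i\big(1-(f_i-T)_+\big).
\]

\emph{Step 3.} Read $\Theta(\log(d)/a_1^2)$ complete rows drawn from $\bar w$, and use them to estimate $\Sigma$. Take a maximal matching on $[d]$ among the pairs whose estimate is at least $3a_1/4$ in absolute value. Let $H_0$ be its vertex set.

\begin{lemma}\label{lem:filter}
With probability $1-o(1)$, these steps use $O(k^\alpha d\log(d)/\delta^2)+N^{O(1)}$ queries, and the following hold.
\begin{enumerate}
\item[(i)] The uncorrupted rows have total weight at least $(1-2\be)N$. In particular, $\bar w_i\le2/N$.
\item[(ii)] Every nonempty set $I$ of at most $D$ rows of positive weight has $|\frac1d\sum_j\prod_{i\in I}\sigma_{ij}|\le3N^{-D}$.
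\item[(iii)] $|\wh\Sigma_{jl}-\Sigma_{jl}|\le a_0$ for all $j,l$. In particular, $|\Sigma_{jl}|\ge a/2$ on the edges of $\Gamma_a$, for every level $a$.
\item[(iv)] $S\subseteq V_0\cup V_1$ and $|V_1|\le gk^4$. The graph $\Gamma[V_0]$ has at most $k^{11}$ edges, and each $j\in S\cap V_0$ has degree at most $gk^2$ in $\Gamma$.
\item[(v)] $|H_0|\le k^7$, and $|\Sigma_{jl}|\le a_1$ for all distinct $j,l\in[d]\setminus H_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, all estimates in Step 1 are accurate within $N^{-D}$ with probability $1-o(1)$. Maximality then gives (ii). By Definition~\ref{def:good}(i), every deleted set contains a corrupted row. So at most $D\eps N$ rows are deleted, and the uncorrupted rows retain weight at least $(1-\be)N$.

Consider one iteration of Step 2, and let $m^*$ be the size of a maximum matching of $\Gamma$. The set $R\cup R'$ misses $S$ except with probability $2/(k\log k)$. Each of the following fails with probability $O(k^{-2})$.
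\begin{itemize}
\item Statement (iii) holds, and $|R|,|R'|\le2p_*d$.
\item If $|V_1|>4m/p_*$, then $|V_1\cap R'|\ge m$.
\item Every $j\in S$ of degree above $gk^2$ has a neighbor in $R$.
\item $p_*m^*\le2|V_1|+g$. Indeed, matching edges with exactly one endpoint in $R$ give distinct elements of $V_1$, and we apply~\eqref{eq:chernoff} to their number.
\item $\Gamma[V_0]$ has at most $2k^2m^*/p_*$ edges. Indeed, each such edge meets one of the $2m^*$ matched vertices. A vertex of degree $x$ contributes at most $x(1-p_*)^x\le1/p_*$ edges in expectation, and we apply Markov's inequality.
\end{itemize}
With probability $1-o(1)$, all these events hold during the first $2k+1$ iterations.

Suppose that (i) holds before an update. By (iii), $\sum_iw_if_i\ge0.9a_0N$. By Definition~\ref{def:good}(ii), the uncorrupted rows contribute at most $a_0N/20+2\be NT+a_0N/20=a_0N/5$ to this sum. The corrupted rows therefore lose weight at least $0.7a_0N-\eps NT\ge a_0N/2$. The uncorrupted rows lose at most $a_0N/20$. Since the corrupted rows have total weight at most $\eps N$, statement (i) is preserved and there are at most $2\eps/a_0\le2k$ updates.

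In the last iteration $|V_1|\le4m/p_*\le gk^4$, and so $m^*\le k^{6.5}$. This gives (iv). Step 2 costs $O(kp_*dn_*)+N^{O(1)}$ queries, which is within the stated bound.

With probability $1-o(1)$, all estimates in Step 3 are accurate within $a_1/4$. The matched pairs then have $|\Sigma_{jl}|\ge a_1/2\ge3a_0$, so they are edges of $\Gamma$ and $|H_0|\le2m^*$. Maximality gives the rest of (v).
\end{proof}

We condition on the conclusions of Lemma~\ref{lem:filter}.

\subsection{Tests and Screens}\label{sec:tests}

Fix a precision $n\le N/k^{1/7}$. A \emph{test} is a pair $(A,t)$, where $A$ is a set of fully read columns and $t\in\{2,4,\dots,26\}$. Suppressing $t$ in the notation, define
\[
Q_A(j)=\sum_{l\in A}\Sigma_{jl}^t,\qquad F_A=\Big(\sum_{l,l'\in A}\Sigma_{ll'}^t\Big)^{1/2},\qquad \theta_A=\frac{F_A}{n^{t/2}}+16|A|\Big(\frac{2t}{N}\Big)^{t/2}.
\]
The test \emph{catches} $j$ if $Q_A(j)>\theta_A$. Empty tests catch nothing and are discarded. By Lemma~\ref{lem:filter}(iii), a column $j$ that is not caught satisfies
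\begin{equation}\label{eq:deg}
|\Gamma_a(j)\cap A|\le(2/a)^t\,\theta_A .
\end{equation}

Each family $\cF_i$ will have at most $k^{C_1}$ tests. Here the integer $C_1$ depends only on $\eta$, and not on $D$ (see Section~\ref{sec:rounds}). We now fix $\rho=14(C_1+7)$ and $D=26\rho$.

\begin{lemma}\label{lem:fp}
For every test, the fraction of $j\in[d]$ with $Q_A(j)\ge\theta_A/4$ is $O((n/N)^{\rho/2})$.
\end{lemma}
\begin{proof}
Write $\langle x,y\rangle_w=\sum_i\bar w_ix_iy_i$ and $Q(x)=\sum_{l\in A}\langle x,\sigma_{\cdot l}\rangle_w^t$. Then $f=Q^{1/t}$ is a seminorm on $\R^N$. Cauchy--Schwarz in the $t$-th tensor power gives $Q(x)\le\langle x,x\rangle_w^{t/2}F_A$. Hence $f$ is Lipschitz with constant
\[
L=F_A^{1/t}\sqrt{2/N}\le\theta_A^{1/t}\sqrt{2n/N}.
\]
Let $x$ be uniform on $\{\pm1\}^N$, and let $f_0$ be a median of $f(x)$. Khintchine's inequality gives $\E Q(x)\le|A|(2t/N)^{t/2}$, so $f_0^t\le\theta_A/8$. Talagrand's inequality for convex Lipschitz functions~\cite{Tal95} gives $\pr[|f(x)-f_0|>sL]\le4e^{-s^2/16}$. Since $|f^t-f_0^t|\le t|f-f_0|\,(f_0+|f-f_0|)^{t-1}$, we obtain
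\[
\E(Q(x)-f_0^t)^\rho=O\big(L^\rho(f_0+L)^{(t-1)\rho}\big)=O\big(\theta_A^\rho(n/N)^{\rho/2}\big).
\]
The polynomial $(Q(x)-f_0^t)^\rho$ has degree at most $D$ and involves only rows of positive weight. The absolute values of its coefficients sum to at most $(2|A|)^\rho\le\theta_A^\rho N^{D/2}$. By Lemma~\ref{lem:filter}(ii), replacing $x$ by a uniformly random column of $\sigma$ changes its expectation by at most $3\theta_A^\rho N^{-D/2}$. As $\rho$ is even, Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:screen}
Given a family $\cF$ of at most $k^{C_1}$ tests, we can define a random set $P\subseteq[d]$, called a \emph{screen}, whose membership is decided with $O(n\log k)$ queries per column. With probability $1-o(1)$, we have $|P|\le d/k^4$, and $P$ contains every $j\in S$ caught by a test in $\cF$.
\end{lemma}
\begin{proof}
For a test $(A,t)$, draw $t$ independent lists of $n'=\lceil1000tn\rceil$ rows from $\bar w$. Let $\Sigma^{(1)},\dots,\Sigma^{(t)}$ be their second moment matrices, and put $Z=\sum_{l\in A}\prod_{s=1}^t\Sigma^{(s)}_{jl}$. Then $\E Z=Q:=Q_A(j)$. Using $\sigma_{ij}^2=1$ and Minkowski's inequality,
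\[
\E Z^2=\sum_{l,l'\in A}\Big(\big(1-\tfrac1{n'}\big)\Sigma_{jl}\Sigma_{jl'}+\tfrac1{n'}\Sigma_{ll'}\Big)^t\le\Big(Q^{2/t}+\frac{\theta_A^{2/t}}{1000t}\Big)^t.
\]
Thus $\Var Z\le\max(Q,\theta_A)^2/500$, and $|Z-Q|<\max(Q,\theta_A)/4$ with probability at least $0.9$.

Accept $j$ if the median of $\Theta(\log k)$ copies of $Z$ is at least $\theta_A/2$. Except with probability $k^{-C_1-6}$, a caught column is accepted, and a column with $Q<\theta_A/4$ is rejected. For each $t$, use the same lists for all tests and all columns. Let $P$ be the set of columns accepted by some test. By Lemma~\ref{lem:fp} and the choice of $\rho$, we have $\E|P|=O(d/k^6)$. Markov's inequality and a union bound over $S$ give the claim.
\end{proof}

\subsection{Catching Dense Subgraphs}\label{sec:rounds}

A \emph{round} takes the parameters $(P,p,n)$ of a stage, a class $c\in\{0,1\}$ and a level $a$. Write $r=r_a$ and $W=(P\cap V_c)\setminus H_0$. The round draws a $p$-sample $R^*$ and works inside
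\[
V=\{j\in W:\Gamma(j)\cap W\cap R^*\ne\emptyset\}.
\]
Lemma~\ref{lem:filter}(iv) gives $|V|\le k^{12}$. To find the intersection of $V$ with a $p$-sample, we evaluate $P$ on the sample and read the survivors on the $n_*$ rows that define $\wh\Sigma$. Those that lie in $V$ are then read in full.

The round draws $O(1)$ further independent $p$-samples, of two kinds: \emph{seed samples} $R_i$ and \emph{work samples}. For every tuple of \emph{seeds} $s_i\in V\cap R_i$, it runs a construction that outputs $O(1)$ tests. The construction, given below for each case, is determined by $V$, the seeds and the work samples. It uses at most $300/\eta$ seeds. Thus $C_1=\lceil3600/\eta\rceil+1$ is a valid choice.

\begin{proposition}\label{prop:catch}
Fix a nonempty $K\subseteq S\cap W$ such that $\Gamma_a[K]$ has minimum degree at least $r$. Let $\pi$ be the distribution on $K$ proportional to degree in $\Gamma_a[K]$. The expected $\pi$-measure of the columns caught by the tests of one round is $\Omega(1)$.
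\end{proposition}

Let $\xi$ be this expectation plus $1/g$. It suffices to show that $\xi=\Omega(1)$. We do so by following the construction on one random tuple of seeds.

Let $b_1,b_2,\dots$ be a random walk of constant length on $\Gamma_a[K]$, started from $\pi$ and independent of all the samples. Each seed is \emph{attached} to a specified vertex of the walk. If $s_i$ is attached to $b$, choose it uniformly from $K\cap\Gamma_a(b)\cap R_i$. If this set is empty, choose it uniformly from $K\cap\Gamma_a(b)$. By symmetry, given the walk, the seeds are independent uniform neighbors in $K$ of their vertices. Moreover, the walk and the seeds together are independent of $R^*$ and the work samples.

\begin{lemma}\label{lem:couple}
Run the construction on these seeds. Except with probability $O(\xi)$, we have $K\subseteq V$, no vertex of the walk is caught by any of its tests, and no seed is caught by a test that uses only earlier seeds.
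\end{lemma}
\begin{proof}
Recall that $pr\ge g$. Except with probability $O(ke^{-g})$, we have $K\subseteq V$ and each seed lies in its seed sample. In that event the round outputs all the tests in question. Each vertex of the walk has law $\pi$ and is independent of the round, so the round catches it with probability at most $\xi$.

Now consider $s_i$ and a test that uses only earlier seeds. The probability that this test catches $s_i$ is unchanged if we replace $s_i$ by a fresh uniform neighbor of the same walk vertex. That neighbor also has law $\pi$ and is independent of the round. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:catch} in case (a)]
Put $q=r/k$, $\beta=k^{1/7}g^5$ and $\lambda=\log_\beta(1/q)$. Since $g^2\le1/q\le2g^2k^{1/14}$, we have $\eta/10\le\lambda\le1/2$. Let $h=\lceil4/\lambda\rceil+1$, so that $h\lambda\le5$.

\emph{Construction.} Let $A_0$ be the intersection of $V$ with a work sample. For $i=1,\dots,h$, let $A_i=A_{i-1}\cap\Gamma_a(s_i)$, and output $(A_i,t)$ for every $t\in\{2,4,\dots,26\}$. In the analysis, all seeds are attached to $b_1$.

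\emph{The sets shrink quickly.} Suppose that $A\subseteq V$ and $\beta^t\le|A|<\beta^{t+2}$. Lemma~\ref{lem:filter}(v) and $\beta^2a_1\le1$ give $F_A^2\le|A|+|A|^2a_1^t\le2|A|$. Hence $F_A\le\sqrt2\,|A|\beta^{-t/2}$. Also
\[
\frac1{na^2}=k^{1/7}g^4q^2=\frac{\beta q^2}{g},\qquad \frac1{Na^2}\le k^{-\eta}g^4q^2\le\frac{q^2}{g}.
\]
By~\eqref{eq:deg}, a column not caught by $(A,t)$ has at most $O(1/g)\,q^t|A|\le q^t|A|$ neighbors in $A$.

Put $y_i=\log_\beta|A_i|$, $\tau(y)=\max(2,2\lfloor y/2\rfloor)$ and $\phi(y)=\int_2^ydx/\tau(x)$. Lemma~\ref{lem:filter}(iv) gives $|A_1|\le gk^4<\beta^{28}$, so
\[
\phi(y_1)\le\phi(28)=1+\tfrac12+\dots+\tfrac1{13}<3.19 .
\]
On the event of Lemma~\ref{lem:couple}, $y_i\ge2$ implies $y_{i+1}\le y_i-\tau(y_i)\lambda$. Since $\tau$ is nondecreasing, this gives $\phi(y_{i+1})\le\phi(y_i)-\lambda$. As $(h-1)\lambda\ge4$, there is a first index $i\le h$ with $y_i<2$. It satisfies
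\begin{equation}\label{eq:upper}
(y_i-2)/2=\phi(y_i)\le3.19-(i-1)\lambda\le3.69-i\lambda .
\end{equation}

\emph{The sets stay large.} By Lemma~\ref{lem:drc}, except with probability $O(1/g)$, the seeds $s_1,\dots,s_i$ have at least $kq^i/g$ common neighbors in $K$, for every $i\le h$. Here $pkq^i/g\ge k^{1/7}g^{-26}\ge g$. When $K\subseteq V$, \eqref{eq:chernoff} therefore gives $|A_i|\ge pkq^i/(2g)$, except with probability $e^{-g/8}$. Since $g\le k^{1/2000}$, this means that $y_i\ge5.88-i\lambda$.

Together with~\eqref{eq:upper}, this gives $(y_i-2)/2\le y_i-2.19$. Thus $y_i\ge2.38$, contradicting $y_i<2$. The exceptional events have total probability $O(\xi)$, and one of them must occur. Hence $\xi=\Omega(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:catch} in case (b)]
All tests now have $t=2$. Define
\[
\ell=n\delta^2=\frac{g^9k^{3/2}}{\sqrt p},\qquad \gamma=\frac1{na^2}=\frac{g^4r^2}{\ell},\qquad \kappa=\frac{pr^3}{gk^2},\qquad J=\lceil260/\eta\rceil .
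\]
Using $r\le k$ and $p\ge k^{-1/2}$, we have
\begin{equation}\label{eq:params}
\ell\le n,\qquad n\ell\le N,\qquad \gamma\le\sqrt k/g^5,\qquad \kappa\ge g^9\gamma^2,\qquad g^J\ge k^{13}.
\end{equation}
If $\gamma<1/8$, the construction has one seed $s_1$, attached to $b_1$, and outputs $(\{s_1\},2)$. This test catches $b_1$, because $a^2/4>2/n\ge\theta_{\{s_1\}}$. Lemma~\ref{lem:couple} then gives $\xi=\Omega(1)$. From now on, let $\gamma\ge1/8$.

\emph{Construction.} A \emph{region} is a subset of $V$ whose membership we can decide for any fully read column. To \emph{sample} a region $B$ is to intersect it with the next work sample, obtaining $\wh B$, and to output the test $(\wh B,2)$. To \emph{prune} $B$ is to sample it and remove from $B$ all columns caught by $\wh B$. The seeds are $s_0,\dots,s_J$.
\begin{enumerate}
\item Starting from $V$, prune $J$ times to obtain $A_0$. Sample $A_0$. Starting from $A_0\cap\Gamma_a(s_0)$, prune $J$ times to obtain $A_1$.
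\item For $i=1,\dots,J$, sample $A_i$, set $B=V$, and repeat the following $J$ times.
\begin{itemize}
\item Sample $B$. Let $A'$ be the set of columns in $A_i\cap\Gamma_a(s_i)$ not caught by $\wh B$. Sample $A'$.
\item Replace $B$ by the set $B'$ of its columns that are not caught by $\wh B$ and have at least $\kappa/8$ neighbors in $\wh{A'}$ in the graph $\Gamma_a$.
\end{itemize}
Let $A_{i+1}$ be the final $B$.
\end{enumerate}
In the analysis, the walk is $b_1,\dots,b_{J+1}$. We attach $s_0$ to $b_1$, and $s_i$ to $b_i$ for $i\ge1$. We will show that, except with probability $O(\xi)$, the set $A_{J+1}$ is empty and contains $b_{J+1}$. This forces $\xi=\Omega(1)$.

\emph{Sampling estimates.} For a region $B$, define
\[
\Psi(B)=1+\Big(p|B|+p^2\sum_{j,l\in B}\Sigma_{jl}^2\Big)^{1/2}+\frac{p|B|}{\ell}.
\]
Then $\Psi(B)\le k^{13}$. The middle term bounds $\E F_{\wh B}$, and $N\ge n\ell$, so $\E\theta_{\wh B}=O(\Psi(B)/n)$. Each region is independent of the work sample used to sample it. We apply Markov's inequality, and~\eqref{eq:chernoff} with a union bound over $V$. Except with probability $O(1/g)$, every sampled region $B$ and every $j\in V$ satisfy
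\begin{equation}\label{eq:sample}
\begin{gathered}
|\wh B|\le gp|B|,\qquad \theta_{\wh B}\le g\Psi(B)/n,\\
p\sum_{l\in B}\Sigma_{jl}^2\le2Q_{\wh B}(j)+g,\qquad p|\Gamma_a(j)\cap B|\le2|\Gamma_a(j)\cap\wh B|+g .
\end{gathered}
\end{equation}
If $j\in V$ is not caught by $\wh B$, then~\eqref{eq:deg} and~\eqref{eq:sample} give
\begin{equation}\label{eq:uncaught}
p\sum_{l\in B}\Sigma_{jl}^2\le2g\big(1+\Psi(B)/\ell\big),\qquad p|\Gamma_a(j)\cap B|\le16g\gamma\,\Psi(B).
\end{equation}
Let $B'\subseteq B$ contain no column caught by $\wh B$, and put $x=p|B'|$. The first bound in~\eqref{eq:uncaught} gives $\Psi(B')\le1+\sqrt{3gx(1+\Psi(B)/\ell)}+x/\ell$. Consequently, for any $M\ge\max(\Psi(B),2g)$,
\begin{equation}\label{eq:shrink}
p|B'|\le\frac{M\min(M,\ell)}{g^4}\quad\Longrightarrow\quad\Psi(B')\le1+\frac{\sqrt6M}{g^{3/2}}+\frac M{g^4}\le\frac Mg .
\end{equation}
In particular, if $M\ge\ell$ and $p|B|\le M\ell/g^4$, then $J$ prunings of $B$ leave a region with $\Psi\le M$.

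\emph{The last region is empty.} Assume~\eqref{eq:sample} and the event of Lemma~\ref{lem:couple}. We first claim that $p|A_0\cap\Gamma_a(s_0)|\le\ell^2/g^4$. For $c=0$, this holds because $s_0$ has degree at most $gk^2$. For $c=1$, we have $p|V|\le gk^4\le k\ell^2/g^4$, so pruning gives $\Psi(A_0)\le k\ell$. Since $\wh{A_0}$ does not catch $s_0$, \eqref{eq:uncaught} and~\eqref{eq:params} give
\[
p|A_0\cap\Gamma_a(s_0)|\le16g\gamma k\ell\le\ell^2/g^4 .
\]
In both cases, the second sequence of prunings yields $\Psi(A_1)\le\ell$.

Let $M_i=\max(\ell g^{1-i},2g)\le\ell$, and suppose that $\Psi(A_i)\le M_i$. Since $\wh{A_i}$ does not catch $s_i$, every $A'$ in step $i$ has $p|A'|\le16g\gamma M_i$. Hence $|\wh{A'}|\le16g^2\gamma M_i$. No column of $\wh{A'}$ is caught by $\wh B$. Counting adjacent pairs in $\wh{A'}\times B'$ gives
\[
p|B'|\le\frac8\kappa\cdot16g^2\gamma M_i\cdot16g\gamma\,\Psi(B)\le\frac{M_i\Psi(B)}{g^4},
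\]
where we used $\kappa\ge g^9\gamma^2$. By~\eqref{eq:shrink}, $\Psi(B')\le\max(M_i,\Psi(B))/g$. After $J$ repetitions we get $\Psi(A_{i+1})\le M_{i+1}$.

By induction $\Psi(A_J)\le M_J=2g$, and so $p|A_J|\le4g^2$. In the last step, therefore, $|\wh{A'}|\le4g^3<\kappa/8$. This forces $A_{J+1}=\emptyset$.

\emph{The walk survives.} We show by induction that $\pr[b_i\notin A_i]=O(\xi)$. For $i=1$ this follows from Lemma~\ref{lem:couple}. Assume it for $i$, and fix one repetition of the inner loop. By Lemma~\ref{lem:couple}, $\pr[b_i\notin A']=O(\xi)$.

Condition on the seeds, on all vertices of the walk except $b_i$, on $R^*$, and on the work samples used before $A'$ is sampled. We do not condition on the seed samples. This information determines $A'$. By Markov's inequality, except with probability $O(\xi)$, the conditional probability that $b_i\in A'$ is at least $1/2$.

The walk and the seeds form a stationary reversible Markov chain indexed by a tree. The conditional law of $b_i$ is therefore its law given its three neighbors in the tree: $s_i$, $b_{i+1}$, and $b_{i-1}$ (or $s_0$ when $i=1$). Given $b_i$, these three are independent uniform neighbors. By Lemma~\ref{lem:drc}, except with probability $1/g$, the atoms of this law are at most $gk^2/r^3=p/\kappa$. The law is supported on $\Gamma_a(b_{i+1})$, so
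\[
p|\Gamma_a(b_{i+1})\cap A'|\ge\kappa/2 .
\]
By~\eqref{eq:sample}, $b_{i+1}$ has at least $(\kappa/2-g)/2\ge\kappa/8$ neighbors in $\wh{A'}$. Take a union bound over the $J$ repetitions. Since $b_{i+1}$ lies in $V$ and is never caught, except with probability $O(\xi)$, we get $\pr[b_{i+1}\notin A_{i+1}]=O(\xi)$. The induction has $J=O(1)$ steps, so the final constant depends only on $\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\paragraph{No dense subgraph is missed.}
Fix a stage $i$, a class $c$ and a level $a$. Before each round, consider the columns of $(S\cap P_{i-1}\cap V_c)\setminus H_0$ not yet caught in this stage. Let $K$ be the $r_a$-core of the subgraph of $\Gamma_a$ that they induce.

Removing a set of $\pi$-measure $x$ removes at least an $x$-fraction of the edges of this core, and the next core is contained in what remains. By Proposition~\ref{prop:catch}, each round reduces the expected number of core edges by a constant factor. There are at most $k^2$ edges at the start. After $\Theta(\log k)$ rounds, the core is therefore empty except with probability $1/k$.

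Take a union bound, and apply Lemma~\ref{lem:screen} at each stage. With probability $1-o(1)$, each of the sets
\[
U_{i,c}=(S\cap P_{i-1}\cap V_c)\setminus(P_i\cup H_0)
\]
induces a subgraph of $\Gamma_a$ with empty $r_a$-core, for every level $a$. Also $|H|\le d/k^4+k^7$.

\paragraph{The missed part of the mean is small.}
Every $j\in S\setminus H$ lies in some $U_{i,c}$. Since $j\notin P_z$, it is not caught by the test $(\{0\},2)$, and so $\Sigma_{j0}^2\le2/n_z\le\delta^2/k$. Definition~\ref{def:good}(iii) with $u=e_j$, together with the boundedness of the signs, then gives $|\nu_j|=O(\delta)$. For small $\eps_0$ this is at most $1/2$, which implies $|\mu_j|\le2|\nu_j|$. It thus suffices to bound $\|\nu_{S\setminus H}\|_2$.

The columns with $\nu_j^2\le\delta^2/k$ contribute at most $\delta$. Partition the other columns of $S\setminus H$ into $O(1)$ sets, each lying inside one $U_{i,c}$, on each of which $\nu_j^2$ varies by a factor of at most $g$. Fix such a set $U$, and let $u=\nu_U/\|\nu_U\|_2$. Then $|u_ju_l|\le g/|U|$, and $\Gamma_a[U]$ has at most $r_a|U|$ edges. For distinct $j,l\in U$, Lemma~\ref{lem:filter}(iii) and (v) give
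\[
|\Sigma_{jl}|\le3a_0+\sum_{\text{levels }a}2a\cdot\mathbf 1[l\in\Gamma_a(j)] .
\]
There are at most $\log_2k$ levels, so
\[
u^T\Sigma u\le1+3a_0k+\sum_a4a\,r_a\,g\le1+3\delta+\frac{4\delta\log_2k}{g}\le1+4\delta .
\]

Let $y=\langle u,\sigma_i\rangle$, with the row $i$ drawn from $\bar w$. Then $|\E y|\le\delta$ and $\Var\,y\le1+4\delta$. Let $\omega\le2\be$ be the probability of drawing a corrupted row, and use the subscript $G$ for conditioning on an uncorrupted one. Definition~\ref{def:good}(iii) gives
\[
\big|\E_Gy-\|\nu_U\|_2\big|=O(\delta),\qquad \Var_G\,y\ge1-O(\delta^2/\be).
\]
By the law of total variance,
\[
(1-\omega)(\E_Gy-\E y)^2\le\omega\big(\Var\,y-(1-\omega)\Var_G\,y\big)=O(\delta^2).
\]
Hence $\|\nu_U\|_2=O(\delta)$. Summing over the $O(1)$ sets gives $\|\mu_{[d]\setminus H}\|_2=O(\delta)$.

\paragraph{Queries and time.}
Lemma~\ref{lem:filter} bounds the cost of filtering. The rounds draw $O(\log^2k)$ samples in all. With probability $1-o(1)$, each sample in stage $i$ has at most $2p_id$ columns. Reading their members in $V$ in full costs $N^{O(1)}$ queries. The remaining costs are as follows.
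\begin{itemize}
\item A sample in stage $1$ costs $O(p_1dn_*)=O(k^\alpha d\log(d)/\delta^2)$.
\item A sample in stage $i\ge2$ of case (b) costs $O(p_idn_{i-1}\log k+n_*d/k^4)$. Since $p_i=\sqrt{p_{i-1}}$, this is $O(g^9k^{3/2}d\log(d)/\delta^2)$.
\item Evaluating $P_z$ on every column costs $O(dn_z\log k)$. Here $n_z=k^{13/7}/\delta^2$ in case (a), and $n_z\le k^{3/2+0.7\eta}/\delta^2$ in case (b).
\end{itemize}
As $\delta\ge\eps$, the total is within the bounds of Theorem~\ref{thm:main}. The algorithm enumerates only pairs of columns, $N^{O(1)}$ sets of rows and $k^{O(1)}$ tuples of seeds, so it runs in polynomial time. \qed

\section{Conclusion}

Efficient robust sparse mean estimation appears to need $k^2$ samples, but in high dimension it does not need to read them all. About $k^{3/2}$ entries per coordinate suffice on average, and a polynomial saving remains available at nearly the usual sample size. We leave open whether a polynomial-time algorithm can reach the exponent $1$, and whether the exponent $3/2$ can be attained with $\widetilde O(k^2)\log(d)/\eps^2$ samples for all $k$.

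\appendix
\section{Proof of Lemma~\ref{lem:good}}\label{app}

\paragraph{Proof of (i).}
For a fixed $I$, the products $\prod_{i\in I}\sigma^*_{ij}$ are independent over $j$ and have mean zero off $S$. Their average therefore has mean at most $k/d\le N^{-D}/2$ in absolute value. Since $d\ge N^{2D+2}$, Hoeffding's inequality bounds the probability of a deviation of $N^{-D}/2$ by $2e^{-N^2/8}$. There are at most $DN^D$ sets $I$, so (i) holds with probability $1-o(1)$.

\paragraph{Proof of (ii).}
Fix the indices and signs. The columns $l_e$ are distinct and unbiased, and none of them is a column $j_{e'}$. So the $Nm$ products $\varsigma_e\sigma^*_{ij_e}\sigma^*_{il_e}$ are independent uniform signs. Thus $\E f_i^*=0$, and
\[
\E(|f_i^*|-T)_+\le\int_T^\infty2e^{-mx^2/2}\,dx\le\frac{2}{mT}e^{-mT^2/2}\le\frac{\be}{50k}\le\frac{a_0}{40}.
\]
Changing one product changes either of the sums in (ii) by at most $2/m$. By McDiarmid's inequality, each sum deviates from its mean by more than $a_0N/40$ with probability at most $2\exp(-Nma_0^2/3200)$. There are at most $(2d^2)^m$ choices of indices and signs, and $Na_0^2\ge C\log d$. For large $C$, a union bound gives (ii) with probability $1-o(1)$.

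\paragraph{Proof of (iii).}
The vectors $(\sigma_i^*-\nu)_S$ have at most $k$ coordinates, which are independent, bounded and centered. We use two standard bounds for such vectors~\cite[Chapter 4]{Ver18}. First, with probability at least $0.99$, their empirical mean and second moment matrix are within $O(\sqrt{k/N})=O(\eps)$ of their expectations, in Euclidean and spectral norm respectively. Second, the matrix formed by any fixed $h$ of them has squared spectral norm $O(h+k+x)$, except with probability $2e^{-x}$.

Take $h=\lceil2\be N\rceil$ and $x=2\log\binom Nh$, and apply a union bound over all sets of $h$ rows. For every $u$ and $w$ as in (iii), we get
\[
\sum_i(1-w_i)y_i^2=O\big(N\be\log(1/\be)\big)=O(N\delta^2/\be).
\]
Cauchy--Schwarz then gives $|\sum_i(1-w_i)y_i|=O(N\delta)$. Subtracting these from the unweighted sums and dividing by $\sum_iw_i$ proves (iii). \qed

\end{document}
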